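# Optimal tomography of Gaussian states for every block size and every number of mixed modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bittel, Mele, Eisert and Mele showed that an $n$-mode bosonic Gaussian state can be learned to trace distance $\varepsilon$ from $O(n^3/\varepsilon^2)$ copies measured one at a time, after an unsqueezing stage whose cost is essentially doubly logarithmic in the energy. We replace this leading term by the optimal one when the state has at most $r$ mixed modes and at most $k$ copies are measured jointly. It is $\Theta\big((n^2+nr^2/\sqrt k)/\varepsilon^2\big)$ in trace distance and $\Theta\big((n^2+nr^2/\sqrt{1+k\varepsilon^2})/\varepsilon^2\big)$ in the stronger purified distance, with no logarithmic losses. Taking $r=n$ gives the $k$-copy rate of all Gaussian states, previously attained only under promises on their temperatures. For single copies, we upgrade the $O(n^3/\varepsilon^2)$ guarantee from trace distance $\varepsilon$ to infidelity $\varepsilon^2$, and show that the collective rate $n^2/\varepsilon^2$ is reached exactly when $r=O(\sqrt n)$. The protocol compresses each block into fewer modes before heterodyne detection, and adaptively discards modes that have already been learned.

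## Introduction

A Gaussian state of $n$ bosonic modes is specified by $O(n^2)$ real numbers. How many copies are needed to learn it depends on how those copies may be measured. Joint measurements reveal more per copy, but they require a quantum memory, so the number $k$ of copies held at one time is itself a resource.

Our starting point is the main theorem of Bittel, Mele, Eisert and Mele [1, Thm. 3]. Write $n_\delta:=n+\log(1/\delta)$. Their adaptive single-copy protocol learns any Gaussian state of energy at most $E$ to trace distance $\varepsilon$, with failure probability $\delta$, from

$$
N_0+O\!\left(\frac{n_\delta\,n^2}{\varepsilon^2}\right)\ \text{copies},\qquad N_0=O\big((n_\delta+\log\log\log E)\log\log E\big). \tag{1}
$$

The term $N_0$ pays for undoing the squeezing. It is dominated by the second term unless the energy is doubly exponentially large.

Much has been learned since. Gaussian measurements can avoid neither the $n^3$ scaling [2] nor a $\log\log E$ term [4]. A collective measurement on all copies achieves the optimal $\Theta(n^2/\varepsilon^2)$, in purified distance and with no energy term [3]. For pure states, single copies already give the $n^2$ scaling [2, 8].

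Between these extremes, Chen, Mele, Mele and Preskill [5] proved that blocks of $k$ copies require $\Omega\big((n^2+n^3/\sqrt k)/\varepsilon^2\big)$ copies in total; see also [6]. Rubin attained this rate when all modes are cold [7] and when all modes are warm [8]. The latter work also treats several families of temperature profiles, but lists as open the profiles in which nearly pure modes coexist with modes of intermediate temperature. To our knowledge, no $k$-copy protocol matching the lower bound on all Gaussian states was known. This leaves the following question.

> *How many copies are needed to learn a Gaussian state of unknown temperatures, when only $k$ copies can be measured at a time?*

We answer it up to absolute constants and the additive term $N_0$. The answer covers both trace distance and purified distance, and it tracks the number $r$ of mixed modes. The table lists leading terms at constant failure probability, with $V$ the covariance matrix.

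| States | Block size | Distance | Copies $\times\,\varepsilon^2$ | Reference |
|---|---|---|---|---|
| all | $1$ | trace | $n^3$ | [1] |
| all | unlimited | purified | $n^2$ | [3] |
| cold, $V\le(1+O(1/n))\mathbb 1$ | $k$ | trace | $n^2+n^3/\sqrt k$ | [7] |
| warm, $V\ge(1+2/n)\mathbb 1$ | $k$ | trace | $n^2+n^3/\sqrt k$ | [8] |
| at most $r$ mixed modes, any $r\le n$ | $k$ | trace | $n^2+nr^2/\sqrt k$ | this work |
| at most $r$ mixed modes, any $r\le n$ | $k$ | purified | $n^2+nr^2/\sqrt{1+k\varepsilon^2}$ | this work |

Several ingredients have precedents. The $\sqrt k$ gain originates in finite-dimensional tomography [9, 10]; see [7] for an account of later finite-dimensional results of Nayak and Zhou and of Keskin, Luo, Majid and Radzihovsky. Our compression step is a bosonic version of the quasi-purification of Pelecanos, Spilecki, Tang and Wright [11]. Heterodyne detection on a Howe block appears in [8], and a heterodyne reduction to passive states is used for cold states in [7]. Removing eigenspaces scale by scale goes back to [12, 13]. The lower bounds combine a Fisher-trace estimate in the spirit of [14] with the logarithmic Sobolev method of [15].

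Our technical contributions are a reduction to passive states that holds in fidelity at all temperatures, a direction-dependent concentration bound for the compressed estimator that tolerates residual squeezing and displacement, and an allocation of copies among scales that loses no logarithm.

We now fix the setting. We write $\rho(V,m)$ for the Gaussian state with covariance matrix $V$ and first moment $m$. As in [1], the vacuum has $V=\mathbb 1$, the uncertainty relation is $V+i\Omega\ge0$, and the energy is $\operatorname{Tr}V/4+\|m\|_2^2/2$. For $1\le r\le n$, let $\mathcal G(n,r,E)$ be the set of $n$-mode Gaussian states with energy at most $E$ and at most $r$ symplectic eigenvalues greater than $1$. For $r=n$ the last condition is vacuous.

With $F(\rho,\rho'):=\|\sqrt\rho\sqrt{\rho'}\|_1$, the trace distance and the purified distance are

$$
D_{\rm tr}(\rho,\rho'):=\tfrac12\|\rho-\rho'\|_1\ \le\ P(\rho,\rho'):=\sqrt{1-F(\rho,\rho')^2}.
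$$

A *$k$-copy protocol* repeatedly applies a POVM to at most $k$ fresh copies. Each POVM may depend on earlier outcomes, but no quantum system is kept between rounds.

## Results

### Tomography with blocks of $k$ copies

**Theorem 1 (Gaussian state tomography with $k$-copy measurements).** *Let $1\le r\le n$, $k\ge1$ and $\varepsilon,\delta\in(0,1)$, and let $N_0$ be as in Eq. (1). Algorithm 2 is a $k$-copy protocol that, for every $\rho\in\mathcal G(n,r,E)$, returns with probability at least $1-\delta$ a Gaussian state $\hat\rho$ satisfying*

$$
D_{\rm tr}(\rho,\hat\rho)\le\varepsilon\quad\text{from}\quad N=N_0+O\!\left(\frac{n_\delta}{\varepsilon^2}\Big(n+\frac{r^2}{\sqrt k}\Big)\right)\ \text{copies}, \tag{2}
$$

*or, with a different setting of one parameter,*

$$
P(\rho,\hat\rho)\le\varepsilon\quad\text{from}\quad N=N_0+O\!\left(\frac{n_\delta}{\varepsilon^2}\Big(n+\frac{r^2}{\sqrt{1+k\varepsilon^2}}\Big)\right)\ \text{copies}. \tag{3}
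$$

*All implied constants are absolute.*

Equation (1) is the case $k=1$, $r=n$ of Eq. (2). The leading term is asymptotically smaller as soon as $k\to\infty$ or $r=o(n)$. Even for $k=1$ and $r=n$, Eq. (3) gives a stronger guarantee from the same order of copies.

### Heterodyne detection with less vacuum noise

The hardest parameter to learn is the *occupation matrix* $G_{ij}:=\operatorname{Tr}[\rho\,a_j^\dagger a_i]$. Heterodyne detection adds one unit of vacuum noise per copy, which swamps the small eigenvalues of $G$. We reduce this noise using the decomposition of $b$ copies of $d$ modes under $\mathrm U(d)\times\mathrm U(b)$,

$$
\mathrm{Fock}(\mathbb C^d\otimes\mathbb C^b)\cong\bigoplus_{\lambda:\ \ell(\lambda)\le\min\{d,b\}}\mathcal V^d_\lambda\otimes\mathcal V^b_\lambda . \tag{4}
$$

Here $\lambda$ is a Young diagram with $\ell(\lambda)$ rows, and $\mathcal V^d_\lambda$ is the corresponding irreducible representation of $\mathrm U(d)$. The observables that determine $G$ act only on $\mathcal V_\lambda^d$, and this factor already fits into $\ell(\lambda)$ copies.

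**Algorithm 1: Compressed heterodyne estimation**

1. **Input:** $M$ copies of a $d$-mode state. Divide them into blocks of size $k$, the last possibly smaller.
2. On each block, of size $b$:
   - Measure $\lambda$ in Eq. (4), and put $\ell:=\ell(\lambda)$.
   - Discard $\mathcal V^b_\lambda$ and replace it by a fixed unit vector of $\mathcal V^\ell_\lambda$. This gives a state of $d\ell$ modes.
   - Heterodyne these modes, obtaining coherent-state amplitudes $Z\in\mathbb C^{d\times\ell}$.
3. **Return:** $H:=\frac1M\sum_{\rm blocks}(ZZ^\dagger-\ell\,\mathbb 1)$. Blocks with $\ell=0$ contribute zero.

If a copy holds $g$ photons on average, then $\mathbb E\,\ell=O(\min\{kg,\sqrt{kg}\})$. The vacuum noise per copy therefore drops to $O(\min\{g,\sqrt{g/k}\})$. For $k=1$, the algorithm measures the total photon number nondestructively and heterodynes only the nonempty shots.

### Adaptive removal of the brightest modes

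Bright modes raise $g$, and with it the noise on the faint modes. We therefore learn the bright modes first and exclude them from later measurements. Below, $C_0$ is a sufficiently large absolute constant.

**Algorithm 2: Tomography of Gaussian states with blocks of $k$ copies**

1. Put $\xi:=\varepsilon/34$. Put $\tau:=1$ for trace distance, or $\tau:=256\xi^2$ for purified distance. Put $\eta:=\xi/\sqrt r$ and $\gamma:=\tau/r$.
2. Use Gaussian measurements (Lemma 4) to find a Gaussian unitary $U$, a division into hot and cold modes, and a thermal state $\rho_{\rm hot}$ of the hot modes. On every later copy, apply $U$ and keep only the cold modes.
3. Obtain $H^*$ from Algorithm 1 with $M=\lceil C_0n_\delta n/\xi^2\rceil$. Put $\Pi_0:=\mathbb 1$ and $\theta_{-1}:=2$.
4. For $j=0,1,\dots$:
   - Obtain an upper estimate $t_j$ of the mean photon number in the modes of $\Pi_j$ (Lemma 6). Put $\theta_j:=\min\{\theta_{j-1}/2,\,t_j\}$. If $\theta_j\le\gamma$, put $J:=j$ and leave the loop.
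   - If $\theta_j>r/k$, put $H_j:=\Pi_jH^*\Pi_j$. Otherwise obtain $H_j$ from Algorithm 1 on the modes of $\Pi_j$, with
   $$M=\lceil C_0n_\delta w_j/\eta^2\rceil,\qquad w_j:=\min\big\{t_j/\theta_j,\ \sqrt{r/(k\theta_j)}\big\}.$$
   - Let $Q_j$ project onto the eigenvectors of $H_j$ with eigenvalue greater than $\theta_j/4$. Put $\Pi_{j+1}:=\Pi_j-Q_j$.
5. Obtain $H_J$ from Algorithm 1 on the modes of $\Pi_J$, with $M=\lceil C_0n_\delta w_J/\eta^2\rceil$ and $w_J:=1+r/\sqrt{1+k\tau}$. Form $\hat G_J$ by keeping only the positive parts of the $r$ largest eigenvalues of $H_J$.
6. **Return:** $U^\dagger(\rho_{\rm hot}\otimes\pi_{\hat G})U$, where $\pi_{\hat G}$ is the passive Gaussian state with occupation matrix $\hat G:=\sum_{j<J}Q_jH_jQ_j+\hat G_J$.

The algorithm aborts if it is about to exceed the copy budget of Theorem 1.

### Matching lower bounds

**Theorem 2 (Optimality).** *There is an absolute $\varepsilon_0>0$ with the following property. Let $1\le r\le n$, $k\ge1$, $\varepsilon\le\varepsilon_0$ and $E\ge n/2+1$. Every $k$-copy protocol that learns all states in $\mathcal G(n,r,E)$ to accuracy $\varepsilon$, with probability at least $2/3$, uses*

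$$
\Omega\!\left(\frac1{\varepsilon^2}\Big(n^2+\frac{nr^2}{\sqrt k}\Big)\right)\qquad\text{or}\qquad\Omega\!\left(\frac1{\varepsilon^2}\Big(n^2+\frac{nr^2}{\sqrt{1+k\varepsilon^2}}\Big)\right)
$$

*copies, for trace distance and purified distance respectively.*

The term $n^2/\varepsilon^2$ is due to [2, 3], and the trace-distance bound for $r=n$ is due to [5]. We give one proof covering all cases.

For constant $\delta$, the two theorems agree up to absolute constants whenever $N_0=O(n^2/\varepsilon^2)$, for instance when $\log\log E\le n/\varepsilon$.

## Discussion

In this range of energies, the theorems determine how much quantum memory is needed to reach the collective rate $n^2/\varepsilon^2$. In trace distance, $k=\Omega(r^4/n^2)$ is necessary and sufficient. In both distances, single copies suffice exactly when $r=O(\sqrt n)$.

The two distances separate for general mixed states. In trace distance, blocks of $n^2$ copies are enough at every accuracy. In purified distance, blocks smaller than $\varepsilon^{-2}$ give no asymptotic gain, and the collective rate requires $k=\Omega(n^2/\varepsilon^2)$. Any protocol with the guarantee of [3] must therefore be able to measure a constant fraction of all its copies jointly.

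Our protocol uses non-Gaussian operations, which are necessary to beat $n^3$ on general states [2]. We count copies only, and do not optimize gate complexity, the number of adaptive rounds, or the dependence on $\delta$. We also leave the additive term $N_0$ of [1] unchanged; protocols that avoid it with large blocks are given in [3, 8].

## Methods

All proofs are in the Supplemental Material. Section I lists the results we quote. Section II proves distance bounds and reduces the task to learning a bounded, nearly rank-$r$ occupation matrix. Section III analyzes Algorithm 1. Section IV analyzes Algorithm 2 and proves Theorem 1. Section V proves Theorem 2.

---

# Supplemental Material

## I. Notations and preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. Iterated logarithms of $E$ are taken to be at least $1$. We write $\|\cdot\|_\infty$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius (or Euclidean) norms. Singular values $\sigma_1\ge\sigma_2\ge\dots$ are padded with zeros.

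**Occupation matrices.** For a unit vector $u\in\mathbb C^d$, the mode $a(u):=\sum_i\bar u_ia_i$ has mean photon number $u^\dagger Gu$. The *modes of a projector* $\Pi$ are the $a(u)$ with $u$ in its range. They can be isolated by a passive unitary. The reduced state of a Gaussian state on these modes is Gaussian, with occupation matrix $\Pi G\Pi$.

**Passive states.** If $G=AA^\dagger$, then $\pi_G:=\mathbb E\,|Az\rangle\langle Az|$, where $z$ is a standard complex Gaussian vector and $|Az\rangle$ is a coherent state. Its covariance matrix is $\mathbb 1+2G_{\mathbb R}$, where $G_{\mathbb R}$ is the real form of $G$. This real form commutes with $\Omega$ and has the spectrum of $G$ on each eigenspace of $i\Omega$.

The occupation matrix of $\rho(V,m)$ is $G^0+\alpha\alpha^\dagger$, where $G^0$ is that of $\rho(V,0)$ and $\|\alpha\|_2^2=\|m\|_2^2/2$. The covariance matrix of $\pi_{G^0}$ is $(V+\Omega V\Omega^\intercal)/2$.

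**Quoted results.**

**(F1)** *Unsqueezing* [1, Lemmas 12 and 13, and the first stage of Thm. 14]. Given the energy bound $E$, one can use $N_0$ adaptive single-copy Gaussian measurements to find a symplectic $S$ with $SVS^\intercal\ge\mathbb 1/2$, with probability at least $1-\delta/3$.

**(F2)** *Heterodyne estimation* [1, Lemma 9 and the proof of Thm. 10]. If $V\ge\mathbb 1/2$ and $\zeta\in(0,1)$, then $O(n_\delta/\zeta^2)$ heterodyne samples give estimates with
$$V\le\hat V\le(1+\zeta)V,\qquad \|V^{-1/2}(\hat m-m)\|_2\le\zeta,$$
with probability at least $1-\delta/3$.

**(F3)** *Trace distance* [1, Thm. 2]. We have
$$D_{\rm tr}(\rho(V,0),\rho(W,0))\le\tfrac{1+\sqrt3}{8}\operatorname{Tr}[(V^{-1}+W^{-1})|V-W|].$$
In particular, $D_{\rm tr}(\pi_G,\pi_H)\le3\|G-H\|_1$.

**(F4)** *Fidelity and Bures metric* [16, 17]. For equal covariance matrices,
$$F(\rho(V,m),\rho(V,m'))=\exp\big(-\tfrac14\|V^{-1/2}(m-m')\|_2^2\big).$$
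When $V+i\Omega>0$, the Bures line element at fixed first moment is
$$ds^2=\tfrac18\operatorname{Tr}[dV\,\mathcal M_V^{-1}(dV)],\qquad \mathcal M_V(X):=VXV-\Omega X\Omega^\intercal .$$
The purified distance is at most the Bures length of any path joining the two states.

**(F5)** *Howe duality and Capelli operators* [18, 19]. The decomposition (4) holds. Let $a_{ic}$ be the annihilation operator of mode $i$ in copy $c$. The sum over all $j\times j$ minors
$$
\mathcal C_j:=\sum_{|I|=|I'|=j}\det(a_{I,I'})^\dagger\det(a_{I,I'})
$$
acts on the component $\lambda$ as the scalar $\sum_{i_1<\dots<i_j}\prod_{s=1}^j(\lambda_{i_s}+j-s)$.

Let $\hat n_u$ count the photons in mode $u$ over all $b$ copies. It generates a one-parameter subgroup of $\mathrm U(d)$. It therefore acts only on the factor $\mathcal V_\lambda^d$, by an operator that does not depend on $b$ and has eigenvalues at most $\lambda_1$.

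**(F6)** *The RSK correspondence* [20]. Let the diagram $\mu$ have probability $(1-q)^{rb}q^{|\mu|}\dim\mathcal V^r_\mu\dim\mathcal V^b_\mu$. Then $\mu_1$ is distributed as the largest weight of a monotone path through an $r\times b$ array of independent weights $w$ with $\Pr[w\ge j]=q^j$.

## II. Distance bounds for Gaussian states

We begin with two bounds obtained by writing Gaussian states as mixtures.

**Lemma 3 (Mixture bounds).**

*(a) If $W\ge0$, then $P(\rho(V,m),\rho(V+W,0))^2\le\frac14\operatorname{Tr}(V^{-1}W)+\frac12m^\intercal V^{-1}m$.*

*(b) If $A$ and $B$ have the same shape, then $P(\pi_{AA^\dagger},\pi_{BB^\dagger})\le\|A-B\|_2$. In particular, $P(\pi_G,\pi_H)^2\le\|G-H\|_1$.*

*Proof.* We have $\rho(V+W,0)=\mathbb E\,\rho(V,y)$ with $y\sim\mathcal N(0,W/2)$. Concavity of $F$, (F4) and Jensen's inequality give
$$F\ge\exp\big(-\tfrac18\operatorname{Tr}(V^{-1}W)-\tfrac14m^\intercal V^{-1}m\big).$$
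Part (a) follows from $1-e^{-x}\le x$.

For (b), use the same $z$ in both coherent-state mixtures. Joint concavity gives $F\ge\mathbb E\,e^{-\|(A-B)z\|_2^2/2}\ge e^{-\|A-B\|_2^2/2}$. The last claim follows from the Powers–Størmer inequality $\|\sqrt G-\sqrt H\|_2^2\le\|G-H\|_1$. ∎

The next lemma shows that Gaussian measurements learn everything except one occupation matrix at the collective rate.

**Lemma 4 (Reduction to a passive state).** *Let $\rho\in\mathcal G(n,r,E)$ and $\xi\in(0,1)$. From $N_0+O(nn_\delta/\xi^2)$ single-copy Gaussian measurements, one obtains a Gaussian unitary $U$, a division into hot and cold modes, and a thermal state $\rho_{\rm hot}$ of the hot modes. With probability at least $1-2\delta/3$, the cold marginal of $U\rho U^\dagger$ has covariance matrix at most $2\cdot\mathbb 1$, and its occupation matrix $G$ satisfies*

$$
\|G\|_\infty\le1,\qquad\sigma_{r+1}(G)\le\xi^2/n,\qquad P(U\rho U^\dagger,\ \rho_{\rm hot}\otimes\pi_G)\le\xi .
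$$

*Proof.* Apply (F1), and then (F2) with $\zeta:=c\,\xi/\sqrt n\le1/16$. Let $U$ consist of the unsqueezing, the displacement by $-\hat m$, and the symplectic map that takes $\hat V$ to its Williamson form $D\ge\mathbb 1$. From now on, $V$ and $m$ denote the moments of $U\rho U^\dagger$. They satisfy

$$
(1-\zeta)D\le V\le D,\qquad m^\intercal V^{-1}m\le\zeta^2 .
$$

Call a mode hot if its entry of $D$ is at least $2$, and cold otherwise. Use subscripts $\rm h$ and $\rm c$ for the corresponding blocks, and put $\rho_{\rm hot}:=\rho(D_{\rm h},0)$. Then $V_{\rm c}\le2\cdot\mathbb 1$. Moreover, $G=G^0+\alpha\alpha^\dagger$ with $\|G^0\|_\infty\le1/2$ and $\|\alpha\|_2\le\zeta$, so $\|G\|_\infty\le1$.

The covariance matrix of $\rho_{\rm hot}\otimes\pi_{G^0}$ is
$$V_0:=D_{\rm h}\oplus\tfrac12(V_{\rm c}+\Omega V_{\rm c}\Omega^\intercal)\ge\mathbb 1 .$$
It also lies between $(1-\zeta)D$ and $D$. Hence $X:=V-V_0$ obeys

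$$
\|V_0^{-1/2}XV_0^{-1/2}\|_\infty\le2\zeta . \tag{S1}
$$

Let $\mathcal K\subset\mathbb C^{2n}$ consist of the vectors supported on cold modes with $i\Omega z=-z$, and put $\mathcal L:=\mathcal K^\perp$. Both spaces are invariant under $V_0$ and $\Omega$. On $\mathcal L$ we have $V_0+i\Omega\ge V_0/2$. The cold block of $X$ anticommutes with $\Omega$, so $X_{\mathcal{KK}}=0$.

*Approximate rank.* By Williamson's theorem, $T:=V+i\Omega$ has rank at most $n+r$. Equation (S1) gives $T_{\mathcal{LL}}\ge V_0|_{\mathcal L}/4$. Since $T_{\mathcal{KL}}=X_{\mathcal{KL}}$ and $V_0|_{\mathcal K}\le2$, it also gives
$$\|T_{\mathcal{KL}}T_{\mathcal{LL}}^{-1}T_{\mathcal{LK}}\|_\infty\le32\zeta^2 .$$
The Schur complement $T_{\mathcal{KK}}-T_{\mathcal{KL}}T_{\mathcal{LL}}^{-1}T_{\mathcal{LK}}$ has rank at most $n+r-\dim\mathcal L\le r$. The block $T_{\mathcal{KK}}$ has the spectrum of $2G^0$. Therefore $\sigma_{r+1}(G)\le17\zeta^2$.

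*Fidelity.* The Bures metric is singular at states with pure modes, so we first add a little noise. Put $V_1:=V_0+128\zeta^2\mathbb 1$. For $z=z_{\mathcal L}+z_{\mathcal K}$, write $p:=\|V_0^{1/2}z_{\mathcal L}\|_2$ and $q:=\|V_0^{1/2}z_{\mathcal K}\|_2\le\sqrt2\|z\|_2$. Then

$$
|z^\dagger Xz|\le2\zeta(p^2+2pq)\le\tfrac14p^2+32\zeta^2q^2\le\tfrac12\,z^\dagger(V_1+i\Omega)z .
$$

Thus $V_1+sX+i\Omega\ge\frac12(V_1+i\Omega)>0$ for $s\in[0,1]$. After vectorization,

$$
\mathcal M_W=W\otimes W-\Omega\otimes\Omega=\tfrac12\big[(W+i\Omega)^{\otimes2}+(W-i\Omega)^{\otimes2}\big],
$$

so $\mathcal M_{V_1+sX}\ge\frac14\mathcal M_{V_1}$.

Consider the space of matrices whose cold–cold block anticommutes with $\Omega$. It contains $X$ and is invariant under $V_1\otimes V_1$ and $\Omega\otimes\Omega$. On its cold–cold part, $\Omega\otimes\Omega=-1$. On the other three blocks, $V_1\otimes V_1\ge2$. Hence $\mathcal M_{V_1}\ge\frac12V_1\otimes V_1$ on this space, and Eq. (S1) yields

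$$
\operatorname{Tr}[X\mathcal M_{V_1+sX}^{-1}(X)]\le8\,\|V_1^{-1/2}XV_1^{-1/2}\|_2^2\le64\,n\zeta^2 .
$$

By (F4), $P(\rho(V_1,0),\rho(V_1+X,0))\le\sqrt{8n}\,\zeta$.

Now $V_1+X=V+128\zeta^2\mathbb 1$, and $V,V_0\ge\mathbb 1/2$. By Lemma 3(a), the two ends of this path are within $C\sqrt n\,\zeta$ of $\rho(V_0,0)$ and $\rho(V,m)$ respectively. By Lemma 3(b), $P(\pi_{G^0},\pi_G)\le\|\alpha\|_2\le\zeta$. The triangle inequality gives a total of $C\sqrt n\,\zeta$. Choosing $c$ small proves all the claims. ∎

## III. Estimating the occupation matrix: A non-adaptive algorithm

The noise in Algorithm 1 is governed by the number of rows of $\lambda$. We bound it using only the mean photon number.

**Lemma 5 (Number of rows).** *Measure $\lambda$ on $b$ copies of a $d$-mode state whose occupation matrix $G$ has trace $g$. Then*
$$\mathbb E\,2^{\ell(\lambda)}\le\exp\big(\min\{bg,\ 2\sqrt{bg}\}\big).$$

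*Proof.* Every term in the eigenvalue of $\mathcal C_j$ in (F5) is nonnegative. Each term with $i_j\le\ell(\lambda)$ is at least $j!$. Hence $\langle\mathcal C_j\rangle\ge j!\,\mathbb E\binom{\ell}{j}$.

Each monomial of a minor uses each of its $j$ copies exactly once. Since the copies are independent,

$$
\big\langle\det(a_{I,I'})^\dagger\det(a_{I,I'})\big\rangle=\sum_{f,f'}\operatorname{sgn}(f)\operatorname{sgn}(f')\prod_{c\in I'}G_{f(c)f'(c)}=j!\det G_{I,I},
$$

where $f,f'$ range over bijections $I'\to I$. The sum of the principal $j\times j$ minors of $G\ge0$ is at most $g^j/j!$. So $\langle\mathcal C_j\rangle\le\binom bjg^j\le(bg)^j/j!$. It follows that

$$
\mathbb E\,2^\ell=\sum_{j\ge0}\mathbb E\binom\ell j\le\sum_{j\ge0}\frac{(bg)^j}{(j!)^2}\le\min\{e^{bg},e^{2\sqrt{bg}}\}.\qquad∎
$$

**Lemma 6 (Photon statistics).**

*(a) Let $\hat n$ be the photon number of a one-mode Gaussian state with $\nu:=\langle\hat n\rangle\le1$. For $|s|\le c$,*
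$$\langle(1-s)^{-\hat n}\rangle\le\exp(s\nu+Cs^2\nu).$$

*(b) Let a Gaussian state have $V\le2\cdot\mathbb 1$ and mean total photon number $g$. Photon counting on $O(n_\delta/\xi^2)$ copies gives a number $t$ with $g\le t\le3g+\xi^2$, except with probability $\delta/(200n)$.*

*Proof.* (a) Write $a=\langle a\rangle+\tilde a$. The numbers $\langle a\rangle$, $\langle\tilde a^\dagger\tilde a\rangle$ and $\langle\tilde a\tilde a\rangle$ all have modulus at most $\sqrt{2\nu}$, the last by Cauchy–Schwarz.

Wick's theorem expands $\langle a^{\dagger j}a^j\rangle$ over partitions of its $2j$ operators into singletons and pairs. There are at most $8^jj!$ such partitions. For $j\ge2$, each has between $2$ and $2j$ parts, and so contributes at most $2^j\nu$. Therefore, for $|y|\le1/32$,

$$
\langle(1+y)^{\hat n}\rangle=\sum_{j\ge0}\frac{y^j}{j!}\langle a^{\dagger j}a^j\rangle\le1+y\nu+Cy^2\nu .
$$

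Now take $y=s/(1-s)$.

(b) The total photon number has mean $g=\frac14\operatorname{Tr}(V-\mathbb 1)+\frac12\|m\|_2^2$ and variance $\frac18\operatorname{Tr}(V^2-\mathbb 1)+\frac12m^\intercal Vm$. The uncertainty relation implies $\operatorname{Tr}V^{-1}\le\operatorname{Tr}V$, so
$$\operatorname{Tr}(V-\mathbb 1)^2\le2\operatorname{Tr}(V+V^{-1}-2\cdot\mathbb 1)\le4\operatorname{Tr}(V-\mathbb 1).$$
The variance is therefore at most $3g$.

The median of $O(\log(200n/\delta))$ averages, each over $O(\xi^{-2})$ copies, gives $\hat g$ with $|\hat g-g|\le\xi\sqrt g/2\le g/2+\xi^2/8$, with the required probability. Take $t:=2\hat g+\xi^2/4$. ∎

**Proposition 7 (Compressed heterodyne estimation).** *Run Algorithm 1 on a Gaussian state of $d\le n$ modes with $\|G\|_\infty\le1$. Put $g:=\operatorname{Tr}G$ and $\beta:=\min\{g,\sqrt{g/k},\,n/k\}$. Except with probability $\delta/(200n)$, all unit vectors $u$ simultaneously satisfy*

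$$
|u^\dagger(H-G)u|^2\le C_1\,\frac{n_\delta}M\Big(u^\dagger Gu+\beta+\frac{n_\delta}M\Big), \tag{S2}
$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* Let $x:=Cn_\delta$ with $C$ large, and let $L$ be the sum of $\ell$ over all blocks. Every block has $\ell\le n$, so $L\le nM/k+n$. Applying Lemma 5 to the complete blocks, followed by Markov's inequality, shows that the event
$$\mathcal A:=\{L\le C(M\beta+x)\}$$
fails with probability at most $e^{-x}$.

*A fixed direction.* Fix a unit vector $u$, and put $\nu:=u^\dagger Gu$. By (F5), $\hat n_u$ commutes with the measurement of $\lambda$, and compression preserves the joint law of $(\lambda,\hat n_u)$.

The POVM for the squared modulus of a one-mode heterodyne outcome is diagonal in the Fock basis. On $|j\rangle$, its law is Gamma with shape $j+1$ and scale $1$. Hence, jointly with $L$, the variable $M\,u^\dagger Hu+L$ is a Gamma variable with random shape $L+K$. Here $K$ has the marginal law of the total photon number in mode $u$ over $M$ independent copies.

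For $|s|\le c$ we have $e^{-s}/(1-s)\le e^{s^2}$. Lemma 6(a) then gives

$$
\mathbb E\big[e^{sM\,u^\dagger(H-G)u}\,\mathbf 1_{\mathcal A}\big]=e^{-sM\nu}\,\mathbb E\Big[\Big(\frac{e^{-s}}{1-s}\Big)^{L}(1-s)^{-K}\mathbf 1_{\mathcal A}\Big]\le e^{Cs^2(M\nu+M\beta+x)} .
$$

No independence between $L$ and $K$ is used. Apply Markov's inequality with $s=\pm c\sqrt{x/(M\nu+M\beta+x)}$, and write
$$\Delta:=H-G,\qquad\tilde G:=G+(\beta+x/M)\mathbb 1,\qquad\kappa:=C\sqrt{x/M}.$$
By homogeneity, for any fixed vector $u$, the probability that $\mathcal A$ holds and the following bound fails is at most $2e^{-x}$:

$$
|u^\dagger\Delta u|\le\kappa\,\|u\|_2\,\|\tilde G^{1/2}u\|_2 . \tag{S3}
$$

*All directions.* Let $g_1\ge\dots\ge g_d>0$ be the eigenvalues of $\tilde G$. Define the Euclidean norms
$$|u|_i^2:=\|u\|_2^2+u^\dagger\tilde Gu/g_i .$$
The right side of Eq. (S3) is at most $\frac12\kappa\sqrt{g_i}\,|u|_i^2$. For each $i$, take a $1/4$-net of the unit sphere of $|\cdot|_i$, of size at most $81^d$. If Eq. (S3) holds on all these nets, then

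$$
|v^\dagger\Delta w|\le\kappa\sqrt{g_i}\,|v|_i\,|w|_i\qquad\text{for all }v,w,i. \tag{S4}
$$

The total failure probability is at most $(1+2d\,81^d)e^{-x}\le\delta/(200n)$.

Now let $u$ be any unit vector, put $\theta:=u^\dagger\tilde Gu$, and let $i$ be the last index with $g_i\ge\theta$. Write $u=u_++u_-$, where $u_+$ is the projection onto the first $i$ eigenvectors. Then $|u_+|_i^2\le2\theta/g_i\le2$ and $|u_-|_i^2\le2$. Equation (S4) gives $|u_+^\dagger\Delta u_\pm|\le2\kappa\sqrt\theta$.

If $u_-\ne0$, then $|u_-|_{i+1}^2\le2$ and $g_{i+1}<\theta$, so also $|u_-^\dagger\Delta u_-|\le2\kappa\sqrt\theta$. Altogether $|u^\dagger\Delta u|\le8\kappa\sqrt\theta$, which is Eq. (S2). ∎

## IV. Gaussian state tomography with blocks of $k$ copies: An adaptive algorithm

We use the notation of Algorithm 2, take $C_0:=5C_1$, and condition on the conclusion of Lemma 4. Put $G_j:=\Pi_jG\Pi_j$. Both choices of $\tau$ satisfy

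$$
256\,\eta^2\le\gamma,\qquad256\,\xi^2\le r\gamma=\tau\le1 .
$$

The state on the modes of any $\Pi_j$ meets the hypotheses of Lemma 6(b) and Proposition 7. Call an estimate *correct* if it satisfies the conclusion of the relevant one of these two results.

**Lemma 8 (Accuracy at each scale).** *As long as all estimates are correct,*

$$
\|G_j\|_\infty\le\theta_j,\qquad\operatorname{Tr}G_j\le r\theta_j+\xi^2,\qquad\|H_j-G_j\|_\infty\le\eta\sqrt{\max\{\theta_j,\gamma\}} .
$$

*Proof.* We use induction on $j$. Suppose $\|G_j\|_\infty\le\theta_{j-1}/2$, which holds for $j=0$. Since also $\|G_j\|_\infty\le\operatorname{Tr}G_j\le t_j$, the first claim follows. The second follows from the first and $\sigma_{r+1}(G_j)\le\sigma_{r+1}(G)\le\xi^2/n$.

For the third claim, we apply Eq. (S2) in three cases.

*Case 1: $\theta_j>\gamma$ and $\theta_j>r/k$.* The bound for $H^*$ holds in all directions, so it applies to the data-dependent range of $\Pi_j$. Using $\beta\le n/k$,
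$$
\|H_j-G_j\|_\infty^2\le\frac{\eta^2r}{5n}\Big(\theta_j+\frac nk+\eta^2\Big)\le\eta^2\theta_j .
$$

*Case 2: $\gamma<\theta_j\le r/k$.* Here $w_j\ge1$. Also $\operatorname{Tr}G_j\le\min\{t_j,2r\theta_j\}$, so $\beta\le2w_j\theta_j$. Hence
$$
\|H_j-G_j\|_\infty^2\le\frac{\eta^2}{5w_j}\big(\theta_j+2w_j\theta_j+\eta^2\big)\le\eta^2\theta_j .
$$

*Case 3: $j=J$.* Here $\operatorname{Tr}G_J\le2\tau$, so $\beta\le3\tau/\sqrt{1+k\tau}\le3w_J\gamma$. Hence
$$
\|H_J-G_J\|_\infty^2\le\frac{\eta^2}{5w_J}\big(\gamma+3w_J\gamma+\eta^2\big)\le\eta^2\gamma .
$$

In the first two cases $\eta\sqrt{\theta_j}\le\theta_j/16$. Therefore $\|G_{j+1}\|_\infty\le\theta_j/4+\theta_j/16\le\theta_j/2$, which closes the induction. ∎

A triangle inequality over the scales would lose a factor depending on their number. The next lemma shows that the errors add in squares, and that the work can be charged to the modes removed.

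**Lemma 9 (Accumulated error and cost).** *Suppose that iteration $j$ is reached and all estimates up to and including $t_j$ are correct. Put $\Lambda:=\sum_{i<j}Q_iH_iQ_i$. Then*
$$\operatorname{rank}\Lambda\le2r,\qquad P(\pi_G,\pi_{\Lambda+G_j})\le6\xi .$$
*If moreover $\theta_j>\gamma$, then $\sum_{i\le j}t_i/\theta_i\le25r$.*

*Proof.* Write $r_i:=\operatorname{rank}Q_i$ and $s:=\sum_{i<j}r_i=\operatorname{rank}\Lambda$. Since $Q_i$ commutes with $H_i$,

$$
G_i=Q_iH_iQ_i+G_{i+1}+B_i+B_i^\dagger,\qquad B_i:=\big(\tfrac12Q_i+\Pi_{i+1}\big)(G_i-H_i)Q_i .
$$

Put $Y:=\sum_{i<j}B_i\Lambda^{-1/2}$, with the inverse taken on the range of $\Lambda$. Summing the identities above gives

$$
G+YY^\dagger=(\Lambda^{1/2}+Y)(\Lambda^{1/2}+Y)^\dagger+G_j . \tag{S5}
$$

The summands of $Y$ act on the mutually orthogonal ranges of the $Q_i$, and $\Lambda\ge\theta_i/4$ on the range of $Q_i$. By Lemma 8,

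$$
\|Y\|_2^2\le\sum_{i<j}r_i\cdot\eta^2\theta_i\cdot\frac4{\theta_i}=4s\eta^2 .
$$

Consider the block rows
$$A_1=[\,G^{1/2},0\,],\quad A_2=[\,G^{1/2},Y\,],\quad A_3=[\,\Lambda^{1/2}+Y,\ G_j^{1/2}\,],\quad A_4=[\,\Lambda^{1/2},\ G_j^{1/2}\,].$$
They satisfy $\|A_1-A_2\|_2=\|A_3-A_4\|_2=\|Y\|_2$, and Eq. (S5) says that $A_2A_2^\dagger=A_3A_3^\dagger$. Applying Lemma 3(b) twice, and Mirsky's inequality for singular values twice, we obtain

$$
P(\pi_G,\pi_{\Lambda+G_j})\le2\|Y\|_2,\qquad\sum_l\Big(\sqrt{\sigma_l(G)}-\sqrt{\sigma_l(\Lambda+G_j)}\Big)^2\le4\|Y\|_2^2 .
$$

For $r<l\le s$ we have $\sigma_l(G)\le\eta^2$ and $\sigma_l(\Lambda+G_j)\ge\gamma/4\ge64\eta^2$. Hence $49(s-r)\le16s$, which implies $s\le2r$. It follows that $2\|Y\|_2\le2\sqrt8\,\xi\le6\xi$.

Finally, suppose $\theta_j>\gamma$. For $i\le j$, Lemma 8 gives

$$
\operatorname{Tr}G_i=\sum_{l=i}^{j-1}\operatorname{Tr}(Q_lG_l)+\operatorname{Tr}G_j\le\sum_{l=i}^{j-1}r_l\theta_l+2r\theta_j .
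$$

Since $\theta_l/\theta_i\le2^{i-l}$ for $l\ge i$, we get $\sum_{i\le j}\operatorname{Tr}G_i/\theta_i\le2s+4r\le8r$. Also $\sum_{i\le j}\xi^2/\theta_i\le2\xi^2/\gamma\le r$. The last claim follows from $t_i\le3\operatorname{Tr}G_i+\xi^2$. ∎

**Proof of Theorem 1.**

*Failure probability.* Every ratio $t_i/\theta_i$ is at least $1$. By Lemma 9, as long as all estimates are correct, at most $25r$ iterations have $\theta_j>\gamma$. The first incorrect estimate, if there is one, is therefore among the first $50r+3\le53n$ estimates.

Each estimate uses fresh copies and is incorrect with conditional probability at most $\delta/(200n)$. Including Lemma 4, the total failure probability is at most $2\delta/3+53\delta/200<\delta$. Assume from now on that nothing fails.

*Sample complexity.* Steps 2 and 3, together with all photon counts, use $N_0+O(nn_\delta/\xi^2)$ copies. The thresholds decrease at least geometrically and exceed $\gamma$ for $j<J$. With Lemma 9, this gives

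$$
\sum_{j<J}w_j\le\min\Big\{25r,\ 4\sqrt{\frac r{k\gamma}}\Big\}=O\Big(\frac r{\sqrt{1+k\tau}}\Big).
$$

Since $\eta^{-2}=r/\xi^2$, the remaining calls to Algorithm 1, including the one in Step 5, use
$$O\!\left(\frac{n_\delta}{\xi^2}\Big(r+\frac{r^2}{\sqrt{1+k\tau}}\Big)\right)$$
copies. The two choices of $\tau$ give the budgets in Eqs. (2) and (3), so the algorithm does not abort.

*Output reconstruction.* Let $G_J^{(r)}$ retain the $r$ largest eigenvalues of $G_J$. Then
$$\|G_J-G_J^{(r)}\|_1\le\xi^2,\qquad\|H_J-G_J^{(r)}\|_\infty\le\eta\sqrt\gamma+\eta^2\le2\eta\sqrt\gamma .$$
By Weyl's inequalities, $\|H_J-\hat G_J\|_\infty\le2\eta\sqrt\gamma$ as well. The matrix $\hat G_J-G_J^{(r)}$ has rank at most $2r$, so

$$
\|\hat G_J-G_J\|_1\le8r\eta\sqrt\gamma+\xi^2\le9\xi\sqrt\tau .
$$

Put $G':=\sum_{j<J}Q_jH_jQ_j+G_J$. Then $\|G'-\hat G\|_1\le9\xi\sqrt\tau$. Lemmas 4 and 9 give $P(U\rho U^\dagger,\rho_{\rm hot}\otimes\pi_{G'})\le7\xi$.

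If $\tau=1$, then (F3) gives $D_{\rm tr}(\pi_{G'},\pi_{\hat G})\le27\xi$, and so $D_{\rm tr}(\rho,\hat\rho)\le34\xi=\varepsilon$.

If $\tau=256\xi^2$, then Lemma 3(b) gives $P(\pi_{G'},\pi_{\hat G})\le12\xi$, and so $P(\rho,\hat\rho)\le19\xi\le\varepsilon$. ∎

## V. Lower bounds for adaptive $k$-copy protocols

For outcome probabilities $p_z(X)$ depending on a real vector $X$, the *Fisher trace* is $\sum_z\|\nabla p_z\|_2^2/p_z$. Outcomes of probability zero have zero gradient and are omitted from the sum.

**Lemma 10 (From Fisher trace to copies).** *Let $\rho_X$ be a smooth family of states, and let $X\sim\mathcal N(0,v\mathbb 1)$. Let $\mathcal X$ be a set of probability at least $0.9$ on which $\rho_X\in\mathcal G(n,r,E)$. Fix either distance, and assume the following.*

*(i) Every POVM on $b\le k$ copies has Fisher trace at most $b\,\Phi$ at every $X$.*

*(ii) Every subset of $\mathcal X$ whose states are pairwise within distance $2\varepsilon$ has probability at most $e^{-h}$, where $h\ge4$.*

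*Then any $k$-copy protocol that learns $\mathcal G(n,r,E)$ to accuracy $\varepsilon$, with probability at least $2/3$, uses $N\ge h/(2v\Phi)$ copies.*

*Proof.* The success probability averaged over $X$ is at least $0.6$. By fixing the internal randomness and approximating each POVM by a finite coarse-graining, we may assume that there are finitely many transcripts $Z$, and that the event "$X\in\mathcal X$ and the output is $\varepsilon$-accurate" has probability at least $1/2$.

If $X$ and $Z$ were independent, this event would have probability at most $e^{-h}$ by (ii). Data processing for relative entropy gives $I(X;Z)\ge h/2-\log2\ge h/4$.

The score of a transcript is the sum of the scores of its rounds, each of which has conditional mean zero. By (i), the transcript has Fisher trace at most $N\Phi$. Applying the Gaussian logarithmic Sobolev inequality to each $p_z$, as in [15], gives

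$$
I(X;Z)=\sum_z\operatorname{Ent}(p_z)\le\frac v2\sum_z\mathbb E\,\frac{\|\nabla p_z\|_2^2}{p_z}\le\frac{vN\Phi}2 ,
$$

where $\operatorname{Ent}(f):=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Comparing the two bounds proves the claim. ∎

Our mixed hard instances are weak thermal states on an unknown $r$-dimensional space of modes. Let $r\le n/2$, $d:=n-r$, $0<\tau\le1/100$ and $q:=\tau/r$. In this section, $\Pi_0$ projects onto the first $r$ coordinates. For $X\in\mathbb C^{d\times r}\cong\mathbb R^{2dr}$, define

$$
W_X:=\exp\begin{pmatrix}0&-X^\dagger\\X&0\end{pmatrix},\qquad\Pi_X:=W_X\Pi_0W_X^\dagger,\qquad\rho_X:=\pi_{\frac q{1-q}\Pi_X}. \tag{S6}
$$

These states have $r$ mixed modes and less than one photon on average.

**Lemma 11 (Fisher trace of a block).** *If $\sqrt{1+k\tau}\le r$, then the family (S6) satisfies condition (i) of Lemma 10 with $\Phi=C\,dq\sqrt{1+k\tau}$.*

*Proof.* We first work at $X=0$. Let $T_0$ and $T_1$ project onto the states of the block having, respectively, zero photons and one photon in total in the last $d$ modes of its $b$ copies. Let $\hat t$ be the total photon number, and put $R:=(1-q)^{rb}q^{\hat t}$. The state of the block is $\omega:=\rho_0^{\otimes b}=RT_0$.

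Write $E_{li}:=\sum_ca_{lc}^\dagger a_{ic}$. For $i\le r<l$ we have $E_{li}^\dagger\omega=0$, and therefore
$$d\omega=\sum_{l,i}\big(dX_{li}\,E_{li}\,\omega+\text{h.c.}\big).$$
Refining a POVM cannot decrease its Fisher trace, so we may take its elements to be of the form $|\phi\rangle\langle\phi|$. For such an element,

$$
p=\langle\phi|\omega|\phi\rangle,\qquad\|\nabla p\|_2^2=4\sum_{l,i}|\langle\phi|E_{li}\,\omega|\phi\rangle|^2 .
$$

Let $\hat\lambda$ act as $\max\{\lambda_1,1\}$ on the component $\lambda$ of Eq. (4) for all $n$ modes. Both $\hat\lambda$ and $R$ commute with $T_0$, $T_1$ and every $E_{li}$. With $\psi:=\hat\lambda^{-1/2}\omega^{1/2}\phi$,

$$
\langle\phi|E_{li}\,\omega|\phi\rangle=\big\langle(R\hat\lambda)^{1/2}T_1\phi\,\big|\,E_{li}\psi\big\rangle .
$$

Since $\psi$ lies in the range of $T_0$, the vectors $E_{li}\psi$ have Gram matrix $\delta_{ll'}\langle\psi|E_{ii'}|\psi\rangle$. By (F5), its operator norm is at most
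$$\max_{\|u\|_2=1}\langle\psi|\hat n_u|\psi\rangle\le\langle\psi|\hat\lambda|\psi\rangle=p .$$
Hence $\|\nabla p\|_2^2/p\le4\langle\phi|R\hat\lambda T_1|\phi\rangle$. Summing over outcomes bounds the Fisher trace by $4\operatorname{Tr}(R\hat\lambda T_1)$.

The range of $T_1$ is $\mathrm{Fock}(\mathbb C^r\otimes\mathbb C^b)\otimes(\mathbb C^d\otimes\mathbb C^b)$. Let $\mu$ be the diagram of the first factor. By Pieri's rule for $\mathrm U(b)$, the diagram $\lambda$ is $\mu$ with one box added. Consequently,

$$
\operatorname{Tr}(R\hat\lambda T_1)\le d\,b\,q\;\mathbb E[\mu_1+1],
$$

where $\mu$ has the law in (F6).

By (F6), the event $\mu_1\ge s$ requires a weakly monotone sequence of $s$ cells in which no cell appears more often than its weight. A given sequence has this property with probability $q^s$. Thus

$$
\Pr[\mu_1\ge s]\le\binom{r+s-1}s\binom{b+s-1}sq^s\le\Big[e^2q\Big(1+\frac rs\Big)\Big(1+\frac bs\Big)\Big]^s .
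$$

Since $q\le qr=\tau\le1/100$, this is at most $2^{-s}$ once $s\ge50(qb+\sqrt{b\tau})$. The hypothesis gives $qb\le k\tau/r\le\sqrt{k\tau}$. Hence $\mathbb E[\mu_1+1]\le C\sqrt{1+k\tau}$, which proves the claim at $X=0$.

At a general $X$, Duhamel's formula gives $\|W_X^\dagger dW_X\|_2\le\sqrt2\,\|dX\|_2$. The block-diagonal part of this anti-Hermitian matrix leaves $\rho_0$ fixed. Its lower-left block is the image of $dX$ under a real-linear contraction. The Fisher trace at $X$ is therefore at most that of the correspondingly rotated POVM at $0$. ∎

**Proof of Theorem 2.**

*The term $n^2/\varepsilon^2$.* Since $D_{\rm tr}\le P$, it suffices to treat trace distance. For a real symmetric $n\times n$ matrix $X$, take the pure Gaussian state with wavefunction
$$\psi_X(x)=\pi^{-n/4}\exp\big(-\|x\|_2^2/2+i\,x^\intercal Xx/2\big).$$
Give the $p:=n(n+1)/2$ independent entries of $X$ variance $v:=K^2\varepsilon^2/p$, where $K$ is a large absolute constant. The energy is $n/2+\|X\|_2^2/4$. For $\varepsilon_0$ small enough, it is at most $n/2+1$ with probability at least $0.9$.

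The coordinates of $X$ are generated by $x_ix_j$ or $x_i^2/2$, each of variance at most $1/4$. Each coordinate thus has quantum Fisher information at most $1$ per copy, and condition (i) holds with $\Phi=p$.

A Gaussian integral gives
$$
|\langle\psi_X|\psi_{X'}\rangle|^2=\det\big(\mathbb 1+(X-X')^2/4\big)^{-1/2}\le\big(1+\|X-X'\|_2^2/4\big)^{-1/2}.
$$
So trace distance at most $2\varepsilon$ forces $\|X-X'\|_2\le C\varepsilon$. Bounding the Gaussian density by its maximum, any ball of this radius has probability at most $(C/K)^p\le e^{-4p}$. Lemma 10 gives $N\ge2/v=\Omega(n^2/\varepsilon^2)$.

*The term involving $r$.* Replacing $r$ by $\min\{r,\lfloor n/2\rfloor\}$ changes only constants when $n\ge2$. We use the family (S6), with $\tau$ chosen below of order $1$ for trace distance and of order $\varepsilon^2$ for purified distance. If $n$ is bounded by an absolute constant, or if $\sqrt{1+k\tau}>r$, the required bound is $O(n^2/\varepsilon^2)$ and has just been proved. We may therefore assume that $n$ is large and that Lemma 11 applies.

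Take $v:=\zeta^2/d$, where $\zeta$ is at most a small absolute constant. The set $\mathcal X:=\{\|X\|_\infty\le C\zeta\}$ has probability at least $0.9$.

Expand $\Pi_X$ in nested commutators. The linear term is $\begin{pmatrix}0&X^\dagger\\X&0\end{pmatrix}$, and the remainder is $O(\zeta)$-Lipschitz in trace norm on $\mathcal X$. Hence

$$
\|\Pi_X-\Pi_{X'}\|_1\ge\|X-X'\|_1\qquad\text{for }X,X'\in\mathcal X .
$$

All the states $\rho_X$ are block diagonal in the total photon number, with the same weights. The one-photon sector has weight $(1-q)^r\tau\ge\tau/2$ and conditional state $\Pi_X/r$. With $\Delta:=\|\Pi_X-\Pi_{X'}\|_1/(2r)$, it follows that

$$
D_{\rm tr}(\rho_X,\rho_{X'})\ge\frac{\tau\Delta}2,\qquad P(\rho_X,\rho_{X'})^2\ge1-F(\rho_X,\rho_{X'})\ge\frac{\tau\Delta^2}4 .
$$

On $\mathcal X$, distance at most $2\varepsilon$ therefore implies

$$
\|X-X'\|_1\le\frac{8r\varepsilon}\tau\ \ \text{(trace distance)},\qquad\|X-X'\|_1\le\frac{8r\varepsilon}{\sqrt\tau}\ \ \text{(purified distance)}. \tag{S7}
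$$

Next, $\|X\|_1\ge\|X\|_2^2/\|X\|_\infty$ gives $\mathbb E\|X\|_1\ge2c_1\zeta r$ for an absolute $c_1>0$. The trace norm is $\sqrt r$-Lipschitz with respect to the Frobenius norm, so Gaussian concentration yields
$$\Pr\big[\|X\|_1\le c_1\zeta r\big]\le e^{-c_1^2dr/2}.$$
By Anderson's inequality, every translate of this ball obeys the same bound.

Condition (ii) thus holds with $h=c_1^2dr/2$ whenever the relevant radius in Eq. (S7) is at most $c_1\zeta r$. Lemmas 10 and 11 then give

$$
N\ge\frac h{2v\Phi}\ge\frac{c\,dr^2}{\zeta^2\tau\sqrt{1+k\tau}} .
$$

For trace distance, take $\tau=1/100$ and $\zeta=800\varepsilon/c_1$. This gives $N=\Omega\big(nr^2/(\varepsilon^2\sqrt k)\big)$.

For purified distance, take $\zeta$ to be a small absolute constant and $\tau=(8\varepsilon/(c_1\zeta))^2$. This gives $N=\Omega\big(nr^2/(\varepsilon^2\sqrt{1+k\varepsilon^2})\big)$.

Both choices are admissible when $\varepsilon_0$ is small enough. Combining each with the bound $\Omega(n^2/\varepsilon^2)$ proves the theorem. ∎
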